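\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{mytheo}{Theorem}[section]
\newtheorem{myrem}[mytheo]{Remark}
\newtheorem{mylem}[mytheo]{Lemma}
\newtheorem{mycoro}[mytheo]{Corollary}
\newtheorem{mypropo}[mytheo]{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\PP}{\textsf{P}}
\newcommand{\EE}{\textsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\smin}{s_{\min}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Lower bounds for near-singularity of biased random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 15B52}
\keywords{random matrices, least singular value}

\begin{abstract}
Let $M_n$ be a real $n\times n$ random matrix, $n\ge 3$, whose columns are i.i.d.\ and whose entries have average variance at most $\sigma^2$. We prove that $\PP(\smin(M_n)\le t\sigma/\sqrt n)\ge ct$ for all $0<t\le 1$, where $c>0$ is an absolute constant. The mean is arbitrary, the entries of a column may be dependent, and there is no additive error. For Song's biased discrete matrices, whose entries leave a fixed value with probability $p$, this shows that the scale in the least singular value estimate cannot be raised above a constant multiple of $\sqrt{p/n}$. We also prove a version without moment assumptions, in which the scale is set by the other singular values. For rectangular matrices, under an operator norm bound on the covariance, we obtain a converse of the Rudelson--Vershynin estimate up to a power of $\log(2/t)$.
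\end{abstract}

\maketitle

\section{Introduction}\label{Intro}

Let $M_n$ be an $n\times n$ random matrix. Its least singular value $\smin(M_n)$ is its distance to the set of singular matrices, and a basic problem is to estimate the probability that this distance is small. For standard Gaussian entries, the work of Edelman \cite{Edelman} gives $\PP(\smin(M_n)\le t/\sqrt n)\le t$. For i.i.d.\ centered subgaussian entries of unit variance, Rudelson and Vershynin \cite{RV_adv} proved that
\[
\PP\left(\smin(M_n)\le t/\sqrt n\right)\le Ct+e^{-cn}.
\]

Much of the later work concerns the second term. For every fixed nonconstant law with finite support, it can be replaced by $(1+o_n(1))\PP_s$, where
\[
\PP_s:=\PP(M_n\text{ is singular}).
\]
This is due to Jain, Sah and Sawhney \cite{JSS} for nonuniform laws, and to Hu, Song and Wu \cite{HSW} for uniform ones.

Less is known when the law degenerates as $n$ grows. Consider i.i.d.\ entries distributed as
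\begin{align}\label{model}
\eta=\delta\xi+b,
\end{align}
where $b\in\R$, $\delta$ is Bernoulli$(p)$, and $\xi$ is independent of $\delta$. For $b=0$, centered subgaussian $\xi$ and $pn\ge C\log n$, Basak and Rudelson \cite{BR} proved that
\begin{align}\label{BR bound}
\PP\left(\smin(M_n)\le t\,e^{-C\log(1/p)/\log(pn)}\sqrt{p/n}\right)\le Ct+e^{-cpn}.
\end{align}
Litvak and Tikhomirov \cite{LT} obtained the sharp additive term for sparse Bernoulli matrices, at a smaller scale. Song \cite{Song} extended their approach to the biased model \eqref{model}, with $\xi$ finitely supported in $[-1,1]\setminus\{0\}$ and $C\log n/n\le p\le C^{-1}$. The main theorem of \cite{Song} gives the asymptotics of $\PP_s$, which tends to zero, and states that for $t>0$
\begin{align}\label{Song bound}
\PP\left(\smin(M_n)\le t\vartheta\right)\le t+\PP_s
\end{align}
with $\vartheta=\exp(-3\log^2(2n))$.

This raises the question of how large $\vartheta$ can be in \eqref{Song bound}. Two features of the model suggest that it might avoid small singular values better than a Gaussian matrix of the same variance. First, the bias does help with exact singularity: by \cite{Song}, a nonzero $b$ essentially squares $\PP_s$. Second, the law is discrete and sparse, so there is no density to force mass into a thin neighborhood of the singular matrices.

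The known lower bounds do not answer this question. Rudelson and Vershynin \cite{RV_upper}, Tatarko \cite{Tatarko}, and Li, Litvak and Yu \cite{LLY} bound the typical value of $\smin$ from above in several dense models, which corresponds to large $t$. Universality gives a lower bound of order $t$ for $t\ge n^{-c}$; see Tao and Vu \cite{TV_gafa}, and Che and Lopatto \cite{CL} for polynomially sparse matrices. Sah, Sahasrabudhe and Sawhney \cite{SSS} reach $t\ge e^{-cn}$, with the sharp constant, for a fixed centered subgaussian law. The closest result for general laws is that of Gregoratti and Maran \cite{GM}, who proved that every square matrix with i.i.d.\ rows and fixed size $n\ge2$ satisfies
\[
\liminf_{s\to0^+}\ s^{-1}\,\PP(\smin(M_n)<s)>0 .
\]
As they point out, this statement is trivial for discrete laws, since then $\PP_s>0$. No statement about the limit $s\to0$ can restrict $\vartheta$ in \eqref{Song bound}. What is needed is a bound at each prescribed scale, uniform in the law.

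Our main theorem provides such a bound. Throughout the paper, $X$ is a random vector in $\R^n$, the vectors $X_1,X_2,\dots$ are independent copies of $X$, and $M_N$ is the $n\times N$ matrix with columns $X_1,\dots,X_N$.

\begin{mytheo}\label{Theorem A}
There is an absolute constant $c_{\ref{Theorem A}}>0$ such that the following holds. Let $n\ge3$ and $\sigma>0$, and suppose that $\EE\Vert X-\EE X\Vert_2^2\le\sigma^2n$. Then for all $0<t\le1$,
\[
\PP\left(\smin(M_n)\le\frac{t\sigma}{\sqrt n}\right)\ge c_{\ref{Theorem A}}\,t .
\]
\end{mytheo}

Thus, up to an absolute constant, no matrix with i.i.d.\ columns has a thinner lower tail than the Gaussian matrix of the same variance, at any scale. For the biased model we obtain the following.

\begin{mycoro}\label{Corollary A}
Let $n\ge3$, $0<p\le1$, $b\in\R$ and $\EE\xi^2\le1$, and let $M_n$ have i.i.d.\ entries distributed as in \eqref{model}. Then for all $0<t\le1$,
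\[
\PP\left(\smin(M_n)\le t\sqrt{p/n}\right)\ge\max\left(c_{\ref{Theorem A}}\,t,\ \PP_s\right).
\]
Consequently, if \eqref{Song bound} holds for even one $t>0$ with $\PP_s\le t<c_{\ref{Theorem A}}/2$, then
\[
\vartheta\le 2c_{\ref{Theorem A}}^{-1}\sqrt{p/n}.
\]
\end{mycoro}

\begin{myrem}
Theorem \ref{Theorem A} makes several known estimates two-sided. With \cite{JSS,HSW}, it shows that for every fixed nonconstant finitely supported entry law and all large $n$,
\[
\PP\left(\smin(M_n)\le t/\sqrt n\right)\asymp t+\PP_s\qquad\text{for all }0\le t\le1,
\]
with constants depending on the law. With \cite{Tikhomirov}, it shows that this probability is of order $t$ for isotropic log-concave columns and large $n$. By \eqref{BR bound}, the scale in Corollary \ref{Corollary A} is the correct one when $b=0$, $\xi$ is fixed, centered and subgaussian, and $pn\ge n^{\alpha}$ for a fixed $\alpha>0$. We do not prove a matching upper bound in the whole range of \cite{Song}.
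\end{myrem}

The variance serves only to identify the scale. The next theorem makes no assumption on the law of $X$. Here $s_1\ge\dots\ge s_n$ denote the singular values.

\begin{mytheo}\label{Theorem B}
There is an absolute constant $c_{\ref{Theorem B}}>0$ such that for every $n\ge2$, every random vector $X$ in $\R^n$ and every $s>0$,
\[
\PP\left(\smin(M_n)\le s\right)\ge c_{\ref{Theorem B}}\,\EE\min\bigg(1,\ s\Big(\sum_{i=1}^{n-1}s_i(M_n)^{-2}\Big)^{1/2}\bigg).
\]
In particular, $\PP(s_n(M_n)\le tR)\ge c_{\ref{Theorem B}}\,t\,\PP(s_{n-1}(M_n)\le R)$ for all $R>0$ and $0<t\le1$.
\end{mytheo}

Our last result concerns rectangular matrices, to which the method of \cite{GM} does not apply. For $N\ge n$ and i.i.d.\ centered subgaussian entries of unit variance, Rudelson and Vershynin \cite{RV_cpam} proved that
\[
\PP\left(s_n(M_N)\le t\big(\sqrt N-\sqrt{n-1}\big)\right)\le(Ct)^{N-n+1}+e^{-cN}.
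\]

\begin{mytheo}\label{Theorem C}
There is an absolute constant $c_{\ref{Theorem C}}>0$ such that the following holds. Let $N\ge n\ge3$, $k=N-n+1$ and $\sigma>0$. Suppose that the covariance matrix of $X$ has operator norm at most $\sigma^2$. Then for all $0<t\le1$,
\[
\PP\left(s_n(M_N)\le t\sigma\big(\sqrt N-\sqrt{n-1}\big)\right)\ge\frac{(c_{\ref{Theorem C}}\,t)^{k}}{(\log(2/t))^{(k+1)/2}} .
\]
\end{mytheo}

The mean is again arbitrary, so Theorem \ref{Theorem C} applies to \eqref{model} with $\sigma=\sqrt p$ when $\EE\xi^2\le1$. Theorem \ref{Theorem A} removes the logarithm for $N=n$. We do not know whether it can be removed for all $N$.

Let us describe the two obstacles in the square case. The first is that a lower bound on a small ball probability usually comes from a local limit theorem, and none is available here. We use the pigeonhole principle instead. Modulo the span of $n-2$ columns, the two remaining columns are i.i.d.\ vectors in a plane, so their angle is at most $t$ with probability at least $ct$. Collision inequalities of this type are classical, see Alon and Yuster \cite{AY}, and a pigeonhole argument also underlies \cite{GM}. The projection onto the orthogonal complement of most of the columns is taken from \cite{RV_upper,TV_gafa}.

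The second obstacle is that such a collision gives only $\smin(M_n)\lesssim t\sigma$. The missing factor $n^{-1/2}$ would follow if the resulting almost null vector were delocalized, but for a general law it need not be. We prove a pigeonhole principle in which the allowed angle depends on the pair of columns. We then show that localized vectors compensate for their smaller angle by being counted for fewer pairs.

\textbf{Organization of this paper.}
Section \ref{Notation} fixes the notation and outlines the argument. Section \ref{Preliminaries} contains the pigeonhole principle and the linear algebra. Sections \ref{Pairs} and \ref{Gaussian} give the main estimates for square and rectangular matrices, respectively. The theorems are deduced in Section \ref{Proofs}, which ends with examples concerning their hypotheses.

\section{Notation and Proof sketch}\label{Notation}
\subsection{Notation}
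We write $[n]=\{1,\dots,n\}$, $\Vert\cdot\Vert_2$ for the Euclidean norm, and $P_W$ for the orthogonal projection onto a subspace $W$. The law of $X$ is $\mu$. For a matrix $H$, we let $\dist(x,H)$ be the distance from $x$ to the span of its columns, and $(x,H)$ the matrix obtained by adding $x$ as a first column. The $j$-th column of $B$ is $\mathrm C_j(B)$. Deleting it gives $B^{(j)}$, and deleting the columns $i$ and $j$ gives $B^{(i,j)}$.

For an $n\times q$ matrix $B$ with $q\le n$, set $\smin(B)=s_q(B)$ and
\[
h(B):=\Big(\sum_{i=1}^q s_i(B)^{-2}\Big)^{1/2}\in(0,\infty].
\]
The negative second moment identity \cite[Lemma A.4]{TV_aop} states that, if the columns of $B$ are linearly independent, then
\begin{align}\label{negative moment}
h(B)^2=\sum_{j=1}^q\dist\big(\mathrm C_j(B),B^{(j)}\big)^{-2}.
\end{align}
We use the conventions $1/0=\infty$ and $0\cdot\infty=0$. From now on, all constants are positive and absolute. Those without a subscript may differ between occurrences.

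\subsection{Proof sketch}
Fix $s>0$ and condition on $H=(X_3,\dots,X_n)$. Rescale $X_1$ and $X_2$ to have distance one from $H$, and let $\theta(X_1),\theta(X_2)$ be the polar angles of their projections onto the plane orthogonal to $H$. Subtracting the two rescaled columns, and cancelling the component in the span of $H$, gives a vector $u$ with $\Vert M_nu\Vert_2\le|\theta(X_1)-\theta(X_2)|$. Hence $\smin(M_n)\le s$ whenever
\begin{align}\label{collision}
|\theta(X_1)-\theta(X_2)|\le\rho(X_1,X_2):=s\Vert u\Vert_2 .
\end{align}

We have no useful lower bound on $\rho$, but it satisfies the triangle inequality. Lemma \ref{Pigeonhole} deduces from this alone that the event \eqref{collision}, weighted by $1/\rho$, has mass at least a constant.

To remove the weight, we sum over all pairs of columns. Suppose that deleting either column $i$ or column $j$ raises the least singular value above $3s$. Then the coordinates $i,j$ of $u/\Vert u\Vert_2$ are dominated by those of a least singular vector of $M_n$. Since this is a single unit vector, only few pairs can have large coordinates, that is, small $\rho$. This gives Proposition \ref{Pair estimate}, from which Theorems \ref{Theorem A} and \ref{Theorem B} follow.

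For rectangular matrices, $k+1$ columns must collide at once. There we average over a random test vector and replace the pigeonhole principle by Jensen's inequality. This gives a Gaussian weight in place of a sharp cutoff, and truncating the weight costs the logarithm.

\section{Preliminaries}\label{Preliminaries}
\subsection{A pigeonhole principle with a variable window}
For constant $\rho$, the following lemma is the usual collision bound for two i.i.d.\ points of an interval. Note that $\rho$ does not vanish on the diagonal.

\begin{mylem}\label{Pigeonhole}
Let $\nu$ be a finite Borel measure on a Borel set $\Omega\subset\R^n$, and let $L>0$. Let $\theta:\Omega\to[0,L)$ and $\rho:\Omega^2\to(0,L]$ be Borel functions. Assume that $\rho$ is symmetric and that $\rho(x,y)\le\rho(x,z)+\rho(z,y)$ for all $x,y,z\in\Omega$. Then
\[
\iint_{\Omega^2}\frac{\one\{|\theta(x)-\theta(y)|\le\rho(x,y)\}}{\rho(x,y)}\,\mathrm d\nu(x)\,\mathrm d\nu(y)\ge\frac{\nu(\Omega)^2}{12L}.
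\]
\end{mylem}

\begin{proof}
We have $\rho(x,y)\ge\rho(x,x)/2$. Restricting to $\{x:\rho(x,x)\ge\gamma\}$ and letting $\gamma\to0$, we may therefore assume that $\inf\rho>0$.

Set $r_j=2^{-j}L$. We construct finite families $\mathcal A_j$, $j\ge0$, each consisting of disjoint Borel sets, such that every $A\in\mathcal A_j$ has two properties:
\begin{itemize}
\item $\theta(A)$ lies in an interval of length $r_j$;
\item $\rho\le4r_j$ on $A^2$.
\end{itemize}
Start with $\mathcal A_0=\{\Omega\}$, and discard sets of measure zero throughout. For $A\in\mathcal A_j$, put
\[
\beta(A):=(\nu\otimes\nu)\{(x,y)\in A^2:\rho(x,y)>r_j\}.
\]
By Fubini's theorem, there is $x_A\in A$ such that the set $A^*=\{y\in A:\rho(x_A,y)\le r_j\}$ satisfies $\nu(A)\nu(A\setminus A^*)\le\beta(A)$. By the triangle inequality, $\rho\le2r_j=4r_{j+1}$ on $(A^*)^2$. Halving the interval that contains $\theta(A)$ splits $A^*$ into two sets $A'$ and $A''$, which we place in $\mathcal A_{j+1}$. Then
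\[
\nu(A)^2\le2\nu(A)\nu(A\setminus A^*)+\nu(A^*)^2\le2\beta(A)+2\nu(A')^2+2\nu(A'')^2 .
\]
Hence $\Phi_j:=r_j^{-1}\sum_{A\in\mathcal A_j}\nu(A)^2$ satisfies
\[
\Phi_j-\Phi_{j+1}\le\frac2{r_j}\sum_{A\in\mathcal A_j}\beta(A)
\le\frac2{r_j}(\nu\otimes\nu)\big\{|\theta(x)-\theta(y)|\le\rho,\ r_j<\rho\le4r_j\big\}.
\]
We have $\Phi_0=\nu(\Omega)^2/L$, and $\Phi_j=0$ once $4r_j<\inf\rho$. For each value of $\rho$, at most two indices satisfy $r_j<\rho\le4r_j$, and the sum of $1/r_j$ over these indices is at most $6/\rho$. Summing over $j$ completes the proof.
\end{proof}

\subsection{Deterministic lemmas}
The first lemma compares two almost null vectors at a coordinate that is essential for near-singularity.

\begin{mylem}\label{Essential column}
Let $B$ be an $n\times n$ matrix, $n\ge2$, and let $s>0$. Let $u,w$ be unit vectors with $\Vert Bu\Vert_2\le s$ and $\Vert Bw\Vert_2\le s$. If $\smin(B^{(j)})\ge3s$, then $|u_j|\le2|w_j|$.
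\end{mylem}

\begin{proof}
The vector $y=u_jw-w_ju$ has $y_j=0$. Therefore
\[
3s(|u_j|-|w_j|)\le3s\Vert y\Vert_2\le\Vert By\Vert_2\le s(|u_j|+|w_j|).\qedhere
\]
\end{proof}

\begin{mylem}\label{Reversibility}
Let $B$ be an invertible $n\times n$ matrix, $n\ge2$. For $i\ne j$, set
\[
\omega_{ij}:=\dist\big(\mathrm C_i(B),B^{(i,j)}\big)^{-2}\,h\big(B^{(j)}\big)^{-2}.
\]
Then $\sum_{i\ne j}\omega_{ij}\omega_{ji}\ge1$, where the sum is over ordered pairs.
\end{mylem}

\begin{proof}
Let $V_{ij}=V_{ji}$ be the Gram determinant of $B^{(i,j)}$, equal to $1$ if $n=2$, and let $V_j=\sum_{i:i\ne j}V_{ij}$. For every $i\ne j$, the Gram determinant of $B^{(j)}$ equals $V_{ij}\dist(\mathrm C_i(B),B^{(i,j)})^2$. So \eqref{negative moment} gives $\omega_{ij}=V_{ij}/V_j$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_jV_j\Big)^2=\Big(\sum_{i\ne j}V_{ij}\Big)^2\le\sum_{i\ne j}\frac{V_{ij}^2}{V_iV_j}\sum_{i\ne j}V_iV_j\le\Big(\sum_{i\ne j}\omega_{ij}\omega_{ji}\Big)\Big(\sum_jV_j\Big)^2.\qedhere
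\]
\end{proof}

The next lemma is used only for rectangular matrices. For $s>0$ and $S\subset[N]$, define
\begin{align}\label{A and m}
A_S:=s^2\,\mathrm{Id}_n+\sum_{i\in S}X_iX_i^{T},\qquad m_S:=s^2\tr A_S^{-1}.
\end{align}
Thus $m_S$ is a smoothed count of the eigenvalues of $\sum_{i\in S}X_iX_i^T$ below $s^2$.

\begin{mylem}\label{Determinants}
We have $n-|S|\le m_S\le n$ and $0\le m_S-m_{S\cup\{j\}}\le1$. Moreover, for $1\le r\le|S|$,
\[
\sum_{I\subset S,\ |I|=r}\frac{\det A_{S\setminus I}}{\det A_S}\le\frac{(|S|-n+m_S)^r}{r!},
\]
with equality for $r=1$.
\end{mylem}

\begin{proof}
The eigenvalues of $s^2A_S^{-1}$ lie in $(0,1]$, and at least $n-|S|$ of them equal $1$. The matrix $s^2A_S^{-1}-s^2A_{S\cup\{j\}}^{-1}$ is positive semidefinite, and both its rank and its norm are at most one. This proves the first two claims.

Let $Y$ have columns $X_i$, $i\in S$. The matrix
\[
\Pi:=\mathrm{Id}-Y^TA_S^{-1}Y=s^2(s^2\mathrm{Id}+Y^TY)^{-1}
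\]
is positive definite and has trace $|S|-n+m_S$. By Sylvester's determinant identity, its principal minor indexed by $I$ is $\det A_{S\setminus I}/\det A_S$. The sum of these minors is the $r$-th elementary symmetric function of the eigenvalues of $\Pi$, which is at most $(\tr\Pi)^r/r!$.
\end{proof}

\subsection{The role of the variance}
The following lemma is the only place where the hypothesis of Theorem \ref{Theorem A} is used. The bias costs just one dimension in its proof.

\begin{mylem}\label{Scale}
Under the assumptions of Theorem \ref{Theorem A},
\[
\PP\left(h(M_{n-1})\ge\frac{\sqrt n}{17\sigma}\right)\ge\frac34 .
\]
\end{mylem}

\begin{proof}
Let $q=\lfloor n/2\rfloor+1$, so that $q-1\ge n/3$ and $n-q\ge n/4$. Compress the covariance matrix of $X$ to a hyperplane orthogonal to $\EE X$. The compression has $n-1$ eigenvalues with sum at most $\sigma^2n$, so the $q$-th smallest is at most $\sigma^2n/(n-q)\le4\sigma^2$. Let $Q$ be the orthogonal projection onto the span of the $q$ lowest eigenvectors. Then $Q\,\EE X=0$, and
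\begin{align}\label{Q variance}
\EE\langle v,QX\rangle^2\le4\sigma^2\qquad\text{for every unit vector }v\in\R^n.
\end{align}

For $j\le n-1$, let $W_j$ be the orthogonal complement of the columns of $M_{n-1}^{(j)}$. Set
\[
Z:=\sum_{j=1}^{n-1}\Vert P_{W_j}QX_j\Vert_2^2\,\one\{\dim W_j=2\}.
\]
Since $W_j$ is independent of $X_j$, \eqref{Q variance} gives $\EE Z\le8\sigma^2n$.

Suppose that $X_1,\dots,X_{n-1}$ are linearly independent. Let $V$ be their span and $X_1^*,\dots,X_{n-1}^*$ the dual basis of $V$. Then $X_j^*\in W_j$ and $P_V=\sum_jX_j(X_j^*)^T$, while $\sum_j\Vert X_j^*\Vert_2^2=h(M_{n-1})^2$ by \eqref{negative moment}. As $V$ has codimension one,
\[
\frac n3\le q-1\le\tr(QP_V)=\sum_{j=1}^{n-1}\langle X_j^*,P_{W_j}QX_j\rangle\le h(M_{n-1})\sqrt Z .
\]
Thus $h(M_{n-1})^{-2}\le9Z/n^2$. This also holds for linearly dependent columns, since the left side is then zero. Hence $\EE\,h(M_{n-1})^{-2}\le72\sigma^2/n$. Markov's inequality gives the claim, because $72/17^2<1/4$.
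\end{proof}

\section{Pairs of columns}\label{Pairs}
In this section $n\ge2$, the law $\mu$ is arbitrary, and $s>0$ is fixed. For $x\in\R^n$ and an $n\times(n-2)$ matrix $H$, define
\[
\omega(x,H):=\begin{cases}\dist(x,H)^{-2}\,h(x,H)^{-2}&\text{if }\smin(x,H)>3s,\\ 0&\text{otherwise.}\end{cases}
\]
In the first case, this is the share of the column $x$ in the sum \eqref{negative moment} for the matrix $(x,H)$. Our goal is the following estimate.

\begin{mypropo}\label{Pair estimate}
Let $H=(X_3,\dots,X_n)$ and $c_{\ref{Pair estimate}}=10^{-6}$. Then
\begin{align*}
&\PP\left(\smin(M_n)\le s\right)\\
&\quad\ge c_{\ref{Pair estimate}}\,s\,n(n-1)\,\EE\Big[\omega(X_1,H)\,\omega(X_2,H)\min\big(h(X_1,H),h(X_2,H)\big)\Big].
\end{align*}
\end{mypropo}

\begin{proof}
\emph{Step 1: a test vector for each pair.}
Fix an $n\times(n-2)$ matrix $H$ and let $\mathcal G=\{x:\smin(x,H)>3s\}$. If $\mathcal G$ is nonempty, the columns of $H$ are linearly independent and their orthogonal complement $W$ is a plane. For $x\in\mathcal G$, put $d(x)=\dist(x,H)$ and write
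\[
x/d(x)=Hz(x)+v(x),
\]
where $z(x)\in\R^{n-2}$ and $v(x)$ is a unit vector in $W$. For $x,y\in\mathcal G$, define
\[
u(x,y):=\left(\frac1{d(x)},\,-\frac1{d(y)},\,z(y)-z(x)\right)\in\R^n,\qquad D(x,y):=\Vert u(x,y)\Vert_2 .
\]
By construction,
\begin{align}\label{test vector}
(x,y,H)\,u(x,y)=v(x)-v(y).
\end{align}

The function $D$ is positive and symmetric, and it satisfies the triangle inequality. Indeed, let $x_1,x_2,x_3\in\mathcal G$, not necessarily distinct. The numbers $D(x_i,x_j)$, $i\ne j$, are the distances between the three points $(e_i/d(x_i),z(x_i))$ of $\R^3\times\R^{n-2}$, where $e_1,e_2,e_3$ is the standard basis.

The matrix $(x,H)$ maps $(1/d(x),-z(x))$ to the unit vector $v(x)$, so the former vector has norm at most $1/\smin(x,H)$. Consequently,
\begin{align}\label{D bound}
D(x,y)\le\frac1{\smin(x,H)}+\frac1{\smin(y,H)}\le\min\left(\frac2{3s},\ h(x,H)+h(y,H)\right).
\end{align}
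Finally, set
\[
\Psi(x,y,H):=\frac{\one\{\Vert v(x)-v(y)\Vert_2\le sD(x,y)\}}{d(x)^2\,d(y)^2\,D(x,y)^4}\quad\text{for }x,y\in\mathcal G,
\]
and $\Psi(x,y,H):=0$ otherwise.

\emph{Step 2: summing over the pairs.}
For $i\ne j$, let $\Psi_{ij}=\Psi(X_i,X_j,M_n^{(i,j)})$. Suppose that $\Psi_{ij}>0$. Normalizing the vector in \eqref{test vector} and reordering its coordinates, we obtain a unit vector $u$ with
\[
\Vert M_nu\Vert_2\le s\quad\text{and}\quad u_i^2u_j^2=\Psi_{ij}.
\]
In particular $\smin(M_n)\le s$. Fix a unit vector $w$ with $\Vert M_nw\Vert_2=\smin(M_n)$, the same for all pairs. Both $M_n^{(i)}$ and $M_n^{(j)}$ have least singular value above $3s$, so Lemma \ref{Essential column} gives $\Psi_{ij}\le16w_i^2w_j^2$. Therefore
\[
\sum_{i\ne j}\Psi_{ij}\le16\cdot\one\{\smin(M_n)\le s\}.
\]
Taking expectations, we get
\begin{align}\label{after counting}
\PP(\smin(M_n)\le s)\ge\frac{n(n-1)}{16}\,\EE\Psi_{12}.
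\end{align}

\emph{Step 3: the pigeonhole principle.}
Fix $H$ with $\mathcal G\ne\emptyset$. Let $\theta(x)\in[0,2\pi)$ be the polar angle of $v(x)$ in some orthonormal basis of $W$, so that $\Vert v(x)-v(y)\Vert_2\le|\theta(x)-\theta(y)|$. Let $\mathrm d\nu(x)=d(x)^{-2}\mathrm d\mu(x)$ on $\mathcal G$. This measure is finite, because $d(x)>3s$ on $\mathcal G$. For $j\in\mathbb Z$, set
\[
\mathcal G_j:=\{x\in\mathcal G:2^j\le h(x,H)<2^{j+1}\},\qquad a_j:=\int_{\mathcal G_j}\omega(x,H)\,\mathrm d\mu(x).
\]
Then $\nu(\mathcal G_j)\ge4^ja_j$. By \eqref{D bound}, we have $sD\le2/3$ on $\mathcal G^2$ and $D\le2^{j+2}$ on $\mathcal G_j^2$. We apply Lemma \ref{Pigeonhole} on $\mathcal G_j$ with $\rho=sD$ and $L=2\pi$:
\begin{align*}
\iint_{\mathcal G_j^2}\Psi\,\mathrm d\mu\,\mathrm d\mu
&\ge\frac s{2^{3j+6}}\iint_{\mathcal G_j^2}\frac{\one\{|\theta(x)-\theta(y)|\le\rho(x,y)\}}{\rho(x,y)}\,\mathrm d\nu\,\mathrm d\nu\\
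&\ge\frac s{2^{3j+6}}\cdot\frac{16^ja_j^2}{24\pi}=\frac{s\,2^ja_j^2}{1536\pi}.
\end{align*}
On the other hand, $2^{\min(i,j)}=2^{-|i-j|/2}2^{i/2}2^{j/2}$ and $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$. Hence
\begin{align*}
\iint\omega(x,H)\omega(y,H)\min\big(h(x,H),h(y,H)\big)\,\mathrm d\mu\,\mathrm d\mu
&\le2\sum_{i,j}2^{\min(i,j)}a_ia_j\\
&\le12\sum_j2^ja_j^2 .
\end{align*}
The last double integral is thus at most $(12\cdot1536\pi/s)\iint\Psi\,\mathrm d\mu\,\mathrm d\mu$. This is also true when $\mathcal G=\emptyset$, since both integrals then vanish. We average over $H$ and use \eqref{after counting}. As $16\cdot12\cdot1536\pi<10^6$, the proposition follows.
\end{proof}

\begin{mycoro}\label{Threshold form}
For every $K>0$,
\[
\PP(\smin(M_n)\le s)\ge c_{\ref{Pair estimate}}\,sK\ \PP\big(\smin(M_{n-1})>3s,\ h(M_{n-1})\ge K\big)^2 .
\]
\end{mycoro}

\begin{proof}
Let $Y_i=\omega(X_i,H)\one\{h(X_i,H)\ge K\}$ for $i=1,2$. These variables are i.i.d.\ given $H$. By Jensen's inequality, the expectation in Proposition \ref{Pair estimate} is at least $K\,\EE Y_1Y_2\ge K(\EE Y_1)^2$. The event in the statement is invariant under permutations of the $n-1$ columns, and the shares of these columns in \eqref{negative moment} add up to one. So its probability equals $(n-1)\EE Y_1$.
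\end{proof}

\section{Gaussian test vectors}\label{Gaussian}
This section prepares the proof of Theorem \ref{Theorem C}. We work under its assumptions with $\sigma=1$. Fix $0<t\le1$ and $\Lambda\ge1$, and set
\begin{align}\label{parameters}
s:=\frac{tk}{2\sqrt N},\qquad\varepsilon:=\frac s{\sqrt{k\Lambda}},\qquad\chi:=\one\{s_n(M_N)\le s\}+e^{-k\Lambda/4}.
\end{align}
Note that $\varepsilon\le\min(s,1/2)$, and that $\chi$ is invariant under permutations of the columns. We use the notation \eqref{A and m} and bound $\EE\chi$ from below.

\subsection{An averaging inequality}
Let $2\le l\le n$ and $S=[n-l]$. The set $I=[N]\setminus S$ has $r=k+l-1$ elements. Choose an $l$-dimensional subspace $W$ orthogonal to all $X_i$, $i\in S$, as a measurable function of these vectors. Define
\[
\kappa(x):=\left(1+\langle x,A_S^{-1}x\rangle\right)^{1/2}.
\]
Since $A_S$ acts on $W$ as multiplication by $s^2$, and by Sylvester's identity,
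\begin{align}\label{kappa}
\Vert P_Wx\Vert_2\le s\kappa(x),\qquad\kappa(X_j)^2=\frac{\det A_{S\cup\{j\}}}{\det A_S}\quad(j\in I).
\end{align}

\begin{mylem}\label{Averaging}
There is an absolute constant $c_{\ref{Averaging}}>0$ with the following property. Let $f(x)\ge0$ be a Borel function of $x$ and of $(X_i)_{i\in S}$, and let $X$ be independent of $M_N$. Then
\[
\EE\bigg[\chi\Big(\frac{\det A_S}{\det A_{[N]}}\Big)^{1/2}\prod_{i\in I}f(X_i)\bigg]
\ge\bigg(c_{\ref{Averaging}}\,\EE\Big[f(X)\min\Big(\frac1{\kappa(X)},\frac{\varepsilon\sqrt l}{\Vert P_WX\Vert_2}\Big)\Big]\bigg)^{r}.
\]
\end{mylem}

\begin{proof}
Given $(X_i)_{i\in S}$, let $w$ be uniform on the unit sphere of $W$ and let $g$ be a standard Gaussian vector in $\R^n$. We take them independent of each other, of $X$, and of the remaining columns. Put $u=w+\varepsilon A_S^{-1/2}g$. Conditionally on $u$ and $(X_i)_{i\in S}$, the columns indexed by $I$ are i.i.d. So Jensen's inequality gives
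\begin{align}\label{Jensen}
\EE\prod_{i\in I}f(X_i)e^{-\langle u,X_i\rangle^2/(2\varepsilon^2)}\ge\left(\EE f(X)e^{-\langle u,X\rangle^2/(2\varepsilon^2)}\right)^r .
\end{align}

On the left side, we integrate over $g$ first. Completing the square,
\[
\EE_g\prod_{i\in I}e^{-\langle u,X_i\rangle^2/(2\varepsilon^2)}=\Big(\frac{\det A_S}{\det A_{[N]}}\Big)^{1/2}e^{-\Delta/(2\varepsilon^2)},
\]
where, because $w$ is orthogonal to the columns indexed by $S$,
\[
\Delta=\min_{y\in\R^n}\Big(\sum_{i\in I}\langle w+y,X_i\rangle^2+\langle y,A_Sy\rangle\Big)=\min_{y\in\R^n}\Big(\Vert M_N^T(w+y)\Vert_2^2+s^2\Vert y\Vert_2^2\Big).
\]
If $s_n(M_N)>s$, then $\Delta\ge s^2\min_y(\Vert w+y\Vert_2^2+\Vert y\Vert_2^2)=s^2/2$. Therefore $e^{-\Delta/(2\varepsilon^2)}\le\chi$ in all cases.

On the right side, the same computation for one vector $x$ gives
\[
\EE_g\,e^{-\langle u,x\rangle^2/(2\varepsilon^2)}=\frac1{\kappa(x)}\exp\left(-\frac{\langle w,x\rangle^2}{2\varepsilon^2\kappa(x)^2}\right).
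\]
It remains to check that $\PP_w(|\langle w,e\rangle|\le\gamma/\sqrt l)\ge c\min(1,\gamma)$ for every unit vector $e\in W$ and every $\gamma>0$. This is then applied with $\gamma=\varepsilon\kappa(x)\sqrt l/\Vert P_Wx\Vert_2$, the case $P_Wx=0$ being trivial. Write $w$ as a normalized standard Gaussian vector $(\zeta_1,\dots,\zeta_l)$, with $\zeta_1$ the coordinate along $e$. It suffices that $|\zeta_1|\le\gamma/2$ and $\zeta_2^2+\dots+\zeta_l^2\ge l/4$. These events are independent, and the second has probability at least $c$ by the Paley--Zygmund inequality.
\end{proof}

We apply the lemma in two ways, according to the number of small singular values of the first $n-2$ columns.

\subsection{Few small singular values}
\begin{mypropo}\label{Few}
If $\PP(m_{[n-2]}\le4k)\ge1/2$, then $\EE\chi\ge(c_{\ref{Few}}\,t)^k\Lambda^{-(k+1)/2}$, where $c_{\ref{Few}}>0$ is an absolute constant.
\end{mypropo}

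\begin{proof}
Take $l=2$, so that $S=[n-2]$ and $r=k+1$. Define
\[
\tau(x):=\Vert P_Wx\Vert_2+\varepsilon\kappa(x),\qquad f(x):=\tau(x)\,\one\{\tau(x)\le32,\ m_S\le4k\}.
\]
Let $a=\EE X$, and let $\bar X$ be the average of $X_1,\dots,X_{n-2}$. Then $P_W\bar X=0$, $\Vert A_S^{-1/2}\bar X\Vert_2\le1$ and $\EE\Vert a-\bar X\Vert_2^2\le n/(n-2)\le3$. Write $X=(X-a)+(a-\bar X)+\bar X$. Since $\Vert A_S^{-1/2}\Vert\le1/s$ and $\varepsilon\le\min(s,1/2)$,
\[
\tau(X)\le\Vert P_W(X-a)\Vert_2+\varepsilon\Vert A_S^{-1/2}(X-a)\Vert_2+2\Vert a-\bar X\Vert_2+1 .
\]
Given $(X_i)_{i\in S}$, the first two terms have second moments at most $2$ and $\varepsilon^2m_S/s^2\le m_S/k$, respectively. Thus
\[
\EE\big[\tau(X)\one\{m_S\le4k\}\big]\le\sqrt2+2+2\sqrt3+1<8 .
\]
By Markov's inequality, $\PP(\tau(X)\le32,\ m_S\le4k)\ge1/4$. The minimum in Lemma \ref{Averaging} is at least $\varepsilon/\tau(X)$, so the right side of that lemma is at least $(c_{\ref{Averaging}}\varepsilon/4)^{k+1}$.

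On the left side, \eqref{kappa} gives
\[
f(X_{n-1})\le2s\kappa(X_{n-1})=2s\left(\det A_{[n-1]}/\det A_S\right)^{1/2}.
\]
Each of the other $k$ factors is at most $32$, and all factors vanish unless $m_{[N]}\le m_S\le4k$. The left side is therefore at most
\[
2s\cdot32^k\,\EE\bigg[\chi\,\one\{m_{[N]}\le4k\}\Big(\frac{\det A_{[n-1]}}{\det A_{[N]}}\Big)^{1/2}\bigg].
\]
By exchangeability, we may replace the square root by its average over all $\binom Nk$ subsets of $[N]$ of size $n-1$. On the event $m_{[N]}\le4k$, the Cauchy--Schwarz inequality and Lemma \ref{Determinants} bound this average by
\[
\bigg(\binom Nk^{-1}\frac{(5k)^k}{k!}\bigg)^{1/2}\le\Big(\frac{5ek}N\Big)^{k/2}.
\]
Comparing the two sides, we obtain
\[
\EE\chi\ge\frac\varepsilon s\left(c\varepsilon\sqrt{N/k}\right)^k=\frac1{\sqrt{k\Lambda}}\Big(\frac{ct}{2\sqrt\Lambda}\Big)^k .
\]
Since $k^{-1/2}\ge2^{-k}$, this proves the proposition.
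\end{proof}

\subsection{Many small singular values}
\begin{mypropo}\label{Many}
If $\PP(m_{[n-2]}>4k)\ge1/2$, then $\EE\chi\ge(c_{\ref{Many}}/\Lambda)^k$, where $c_{\ref{Many}}>0$ is an absolute constant.
\end{mypropo}

\begin{proof}
The hypothesis forces $n>4k$. Take $l=k+1$, so that $S=[n-k-1]$ and $r=2k$. Let $f(x)=1/(m_S\kappa(x))$. By \eqref{kappa}, the minimum in Lemma \ref{Averaging} is at least $1/(\kappa(X)\sqrt\Lambda)$.

Put $S'=[n-k]$. We use \eqref{kappa}, the inequality $m_S\le m_{S'}+1$, exchangeability, and the case $r=1$ of Lemma \ref{Determinants}:
\[
\EE\frac1{m_S\kappa(X)^2}\ge\EE\left[\frac1{m_{S'}+1}\cdot\frac{\det A_S}{\det A_{S'}}\right]=\frac1{n-k}\,\EE\frac{m_{S'}-k}{m_{S'}+1}.
\]
The last ratio is nonnegative. With probability at least $1/2$ we have $m_{S'}\ge m_{[n-1]}\ge m_{[n-2]}-1\ge3k$, and then the ratio is at least $1/2$. So the right side of Lemma \ref{Averaging} is at least $(c_{\ref{Averaging}}/(4N\sqrt\Lambda))^{2k}$.

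For the left side, let $Y$ have columns $X_i$, $i\in I$. Hadamard's inequality gives
\[
\frac{\det A_{[N]}}{\det A_S}=\det\left(\mathrm{Id}+Y^TA_S^{-1}Y\right)\le\prod_{i\in I}\kappa(X_i)^2 .
\]
Also $m_S\ge\max(k+1,m_{[N]})$, so $\Theta:=N-n+m_{[N]}$ satisfies $0<\Theta\le2m_S$. By exchangeability and Lemma \ref{Determinants}, the left side is at most
\[
\EE\left[\chi\Big(\frac2\Theta\Big)^{2k}\frac{\det A_S}{\det A_{[N]}}\right]\le\binom N{2k}^{-1}\frac{2^{2k}}{(2k)!}\,\EE\chi\le\Big(\frac{2e}N\Big)^{2k}\EE\chi .
\]
Hence $\EE\chi\ge(c_{\ref{Averaging}}/(8e\sqrt\Lambda))^{2k}$.
\end{proof}

\section{Proof of main results}\label{Proofs}
For square matrices, we write $F(s)=\PP(\smin(M_n)\le s)$.

\begin{proof}[\textsf{Proof of Theorem \ref{Theorem A}}]
Let $s=t\sigma/(3\sqrt n)$, so that we must bound $F(3s)$ from below. If $F(3s)\ge1/4$, we are done. Otherwise, since $\smin(M_{n-1})\ge\smin(M_n)$, we have $\PP(\smin(M_{n-1})>3s)\ge3/4$. Take $K=\sqrt n/(17\sigma)$. By Lemma \ref{Scale}, the event in Corollary \ref{Threshold form} has probability at least $1/2$. Therefore
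\[
F(3s)\ge F(s)\ge\frac{c_{\ref{Pair estimate}}\,sK}4=\frac{c_{\ref{Pair estimate}}}{204}\,t .\qedhere
\]
\end{proof}

\begin{proof}[\textsf{Proof of Corollary \ref{Corollary A}}]
The variance of $\eta$ is at most $\EE(\delta\xi)^2\le p$. So the first claim follows from Theorem \ref{Theorem A} with $\sigma=\sqrt p$, together with $F(0)=\PP_s$. If \eqref{Song bound} holds for some $t>0$ with $\PP_s\le t<c_{\ref{Theorem A}}/2$, then
\[
c_{\ref{Theorem A}}\min\left(1,t\vartheta\sqrt{n/p}\right)\le F(t\vartheta)\le2t<c_{\ref{Theorem A}} .
\]
The minimum must thus equal its second argument, and the bound on $\vartheta$ follows.
\end{proof}

\begin{proof}[\textsf{Proof of Theorem \ref{Theorem B}}]
Let $T=(\sum_{i<n}s_i(M_n)^{-2})^{1/2}$. By interlacing, $h(M_n^{(j)})\ge T$ for every $j$. By exchangeability, Proposition \ref{Pair estimate} then yields
\[
F(s)\ge c_{\ref{Pair estimate}}\,s\,\EE\Big[T\sum_{i\ne j}\omega\big(X_i,M_n^{(i,j)}\big)\,\omega\big(X_j,M_n^{(i,j)}\big)\Big].
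\]
On the event $\smin(M_n)>3s$, every $M_n^{(j)}$ has least singular value above $3s$, so the sum is at least $1$ by Lemma \ref{Reversibility}. Hence
\[
\EE\min(1,3sT)\le F(3s)+3s\,\EE\big[T\,\one\{\smin(M_n)>3s\}\big]\le\big(1+3c_{\ref{Pair estimate}}^{-1}\big)F(3s).
\]
Replacing $3s$ by $s$ gives the first claim. The second follows from $T\ge1/s_{n-1}(M_n)$.
\end{proof}

\begin{proof}[\textsf{Proof of Theorem \ref{Theorem C}}]
By scaling, assume that $\sigma=1$, and take the parameters \eqref{parameters}. Since $\sqrt N-\sqrt{n-1}\ge k/(2\sqrt N)$, it is enough to bound $\PP(s_n(M_N)\le s)$ from below. Let $c_0=\min(c_{\ref{Few}},c_{\ref{Many}})$. One of Propositions \ref{Few} and \ref{Many} applies, so
\begin{align}\label{two cases}
\PP(s_n(M_N)\le s)+e^{-k\Lambda/4}\ge\min\left(\frac{(c_0t)^k}{\Lambda^{(k+1)/2}},\ \frac{c_0^k}{\Lambda^k}\right).
\end{align}
Choose $\Lambda=C_0\log(2/t)$, where the absolute constant $C_0\ge2$ is so large that $e^{-\Lambda/4}\le c_0t/(2\Lambda)$ for all $0<t\le1$. The minimum in \eqref{two cases} is at least $(c_0t/\Lambda)^k$, so $e^{-k\Lambda/4}$ is at most half of it. Moreover $t\sqrt\Lambda\le\sqrt{C_0}$, so both terms of the minimum are at least $(c_0t/\sqrt{C_0})^k\Lambda^{-(k+1)/2}$. This proves the theorem.
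\end{proof}

\begin{myrem}
The columns must be both independent and identically distributed. The identity matrix has independent columns, and a uniformly random permutation matrix has exchangeable ones. Both have least singular value $1$.

In the last assertion of Theorem \ref{Theorem B}, one cannot replace $s_{n-1}$ by $s_n$. Let $n=2$ and $X=(Z,1)$, with $Z$ uniform on $\{2,4,\dots,2^q\}$. The second row shows that $s_2(M_2)\le\sqrt2$ always. If the two columns differ and $z$ is the larger of their first coordinates, then $|\det M_2|\ge z/2$ and $s_1(M_2)<3z/2$, so $s_2(M_2)>1/3$. Thus $\PP(s_2(M_2)\le1/3)=1/q$, which can be arbitrarily small.
\end{myrem}

\begin{thebibliography}{99}
\bibitem{AY} N. Alon and R. Yuster, \emph{The 123 theorem and its extensions}, J. Combin. Theory Ser. A \textbf{72} (1995), 322--331.
\bibitem{BR} A. Basak and M. Rudelson, \emph{Invertibility of sparse non-Hermitian matrices}, Adv. Math. \textbf{310} (2017), 426--483.
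\bibitem{CL} Z. Che and P. Lopatto, \emph{Universality of the least singular value for sparse random matrices}, Electron. J. Probab. \textbf{24} (2019).
\bibitem{Edelman} A. Edelman, \emph{Eigenvalues and condition numbers of random matrices}, SIAM J. Matrix Anal. Appl. \textbf{9} (1988), 543--560.
\bibitem{GM} M. Gregoratti and D. Maran, \emph{Least singular value and condition number of a square random matrix with i.i.d.\ rows}, arXiv:2004.06757.
\bibitem{HSW} X. Hu, Z. Song and X. Wu, \emph{Sharp singularity asymptotics for discrete random matrices}, arXiv:2609.39463.
\bibitem{JSS} V. Jain, A. Sah and M. Sawhney, \emph{Singularity of discrete random matrices}, Geom. Funct. Anal. \textbf{31} (2021), 1160--1218.
\bibitem{LLY} D. Li, A. E. Litvak and T. Yu, \emph{An upper bound on the smallest singular value of dense random combinatorial matrices}, arXiv:2604.12233.
\bibitem{LT} A. E. Litvak and K. Tikhomirov, \emph{Singularity of sparse Bernoulli matrices}, Duke Math. J. \textbf{171} (2022), 1135--1233.
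\bibitem{RV_adv} M. Rudelson and R. Vershynin, \emph{The Littlewood--Offord problem and invertibility of random matrices}, Adv. Math. \textbf{218} (2008), 600--633.
\bibitem{RV_upper} M. Rudelson and R. Vershynin, \emph{The least singular value of a random square matrix is $O(n^{-1/2})$}, C. R. Math. Acad. Sci. Paris \textbf{346} (2008), 893--896.
\bibitem{RV_cpam} M. Rudelson and R. Vershynin, \emph{Smallest singular value of a random rectangular matrix}, Comm. Pure Appl. Math. \textbf{62} (2009), 1707--1739.
\bibitem{SSS} A. Sah, J. Sahasrabudhe and M. Sawhney, \emph{On the Spielman--Teng conjecture}, arXiv:2405.20308.
\bibitem{Song} Z. Song, \emph{Singularity of biased discrete random matrices}, arXiv preprint, September 2025.
\bibitem{TV_gafa} T. Tao and V. Vu, \emph{Random matrices: the distribution of the smallest singular values}, Geom. Funct. Anal. \textbf{20} (2010), 260--297.
\bibitem{TV_aop} T. Tao and V. Vu, \emph{Random matrices: universality of ESDs and the circular law}, with an appendix by M. Krishnapur, Ann. Probab. \textbf{38} (2010), 2023--2065.
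\bibitem{Tatarko} K. Tatarko, \emph{An upper bound on the smallest singular value of a square random matrix}, J. Complexity \textbf{48} (2018), 119--128.
\bibitem{Tikhomirov} K. Tikhomirov, \emph{Invertibility via distance for noncentered random matrices with continuous distributions}, Random Structures Algorithms \textbf{57} (2020), 526--562.
\end{thebibliography}

\end{document}
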